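# On the Likelihood of Few-Step Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the deterministic Euler sampler of flow matching (DDIM) reaches small Kullback–Leibler (KL) error per coordinate in a number of steps that does not depend on the dimension. The bound holds at every point. Suppose each step uses the true velocity and multiplies the signal-to-noise ratio by $r^2$. Then the code length that the sampler assigns to any point is at most $r^2$ times the code length under the early-stopped target, plus an initialization term. For arbitrary data in $[-1,1]^d$, this gives KL error $\widetilde O(d/N)$ after $N$ steps, even when $N\ll d$. The implicit Euler sampler satisfies the opposite inequality, and hence the same rate in reverse KL. Both results come from a monotonicity formula that holds along every discrete trajectory. We extend the forward bound to learned velocities and to low-dimensional data, and we show that its $1/N$ rate is sharp in terms of metric entropy.

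**Keywords:** Flow Matching, DDIM, KL Divergence, Pointwise Likelihood Bounds, Monotonicity Formula, Dimension-Free Step Complexity

## 1 Introduction

We bound the KL error of flow matching as it is run in practice, with finitely many Euler steps and no injected noise. The data need not be smooth or have a density. Flow matching [Lipman et al., 2023; Liu et al., 2023] learns a velocity field that carries Gaussian noise to data. Its Euler sampler coincides with DDIM [Song et al., 2021] and is commonly run for a few dozen steps in dimensions of $10^5$ or more.

Existing guarantees for deterministic samplers do not reach this regime for general data. Su et al. [2025] bound the KL error by $A_1\epsilon+A_2\epsilon^2$ when the training loss is $\epsilon^2$. They assume an exactly solved ODE and a bounded data score, and their constants are exponential in the regularity parameters. Analyses that include discretization and allow nonsmooth data work in total variation (TV) [Li et al., 2024; Liang et al., 2025]. They become informative only after the number of steps exceeds the ambient or intrinsic dimension. Stochastic samplers, on the other hand, have KL error $\widetilde O(d/N)$ [Benton et al., 2024; Reeves and Pfister, 2025], so their error in bits per dimension is small after a dimension-free number of steps. Those proofs compare path measures and rely on the injected noise.

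We show that the noise is unnecessary. Each point of a sampling trajectory defines a posterior on the clean data. One Euler step loses at most the KL divergence between two consecutive posteriors, and an exact identity makes these losses telescope. The identity holds along every trajectory, so the analysis survives when the sampler is far from the true path in TV.

**Contributions.**

- **Pointwise Likelihood Bounds.** Let $p$ be the early-stopped target, and let $q$ and $\tilde q$ be the outputs of the explicit and implicit Euler samplers with the true velocity. Let $L_f$ be the code length under $f$, as defined below. Up to initialization terms,
$$L_q(y)\le r^2L_p(y),\qquad L_{\tilde q}(y)\ge r^{-2}L_p(y)$$
for every data distribution, dimension and step size (Theorems 3.1 and 3.2). The first inequality limits how much a mode can be underweighted. The second limits how much an unlikely region can be overweighted.

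- **KL Error with a Dimension-Free Number of Steps.** Averaging gives $\mathrm{KL}(p\|q)=\widetilde O(d/N)$ and $\mathrm{KL}(\tilde q\|p)=\widetilde O(d/N)$ (Corollary 3.2). In the forward bound, $d$ can be replaced by the metric entropy of the support (Theorem 3.3 and Lemma 3.3). That bound is sharp up to one logarithmic factor (Proposition 6.1).

- **Learned Velocities.** For general learned fields, we add an error term that is evaluated under the training distribution and carries no exponential Lipschitz factor (Theorem 3.3). For posterior-mean fields, which include tied softmax attention, the weighted $L_2$ loss alone controls the KL error, with constant $r^2$ (Theorem 4.1).

**Organization.** Section 2 defines the samplers. Section 3 states the likelihood and KL bounds. Section 4 relates them to the training loss and the sample size. Section 5 works out an example, and Section 6 gives the lower bound and the limitations. Related work is in Appendix A and proofs are in Appendix B.

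**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity matrix and $\varphi$ for the standard Gaussian density. The *code length* of $y\in\mathbb R^d$ under a density $f$ is
$$L_f(y):=-\log\big((2\pi)^{d/2}f(y)\big).$$

## 2 Preliminaries

**Flow Matching.** Let $X\sim P$ and $Z\sim N(0,\mathrm{Id})$ be independent vectors in $\mathbb R^d$. The path and its velocity are
$$X_t=tX+(1-t)Z,\qquad u(x,t)=\mathbb E[X-Z\mid X_t=x].$$
We use the coordinates $s=t/(1-t)$ and $w=x/(1-t)$, in which the path is $sX+Z$. The times $0<t_0<\dots<t_N=T<1$ are uniform in log signal-to-noise ratio:
$$s_j=s_0r^j,\qquad b:=r-1>0,\qquad \ell:=Nb.$$
For small $b$ we have $\ell\approx\log(s_N/s_0)$. Remark 3.1 treats other grids.

Let $p_j$ be the density of $s_jX+Z$. The target is $p:=p_N$. Up to scaling, it is $P$ convolved with Gaussian noise of standard deviation $1/s_N$. We write $I:=I(X;s_NX+Z)$ for the mutual information.

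**Posteriors.** Put $L_j:=L_{p_j}$, so that $L_j(w)=-\log\mathbb E\,e^{-|w-s_jX|^2/2}\ge0$. The law of $X$ given $s_jX+Z=w$ is
$$\nu_j^w(dx)=\exp\big(L_j(w)-\tfrac12|w-s_jx|^2\big)\,P(dx).$$
It has all moments, whatever $P$ is. Let $m_j(w)$ be its mean, and define
$$z_j(w)=w-s_jm_j(w),\quad C_j(w)=s_j^2\,\mathrm{Cov}(\nu_j^w),\quad U_j=\operatorname{tr}C_j,\quad K_j(w)=\mathrm{KL}(\nu_j^w\|P).$$
Here $z_j$ and $C_j$ are the conditional mean and covariance of $Z$. Direct computation gives
$$L_j=K_j+\tfrac12|z_j|^2+\tfrac12U_j,\qquad \nabla L_j=z_j,\qquad \nabla^2L_j=\mathrm{Id}-C_j,\tag{2.1}$$
and
$$\mathbb E_pK_N=I,\qquad \mathbb E_p|z_N|^2\le d,\qquad \mathbb E_pL_p=I+d/2.\tag{2.2}$$

**Explicit Euler Sampler.** For a learned field $v$, the update $x_{j+1}=x_j+(t_{j+1}-t_j)v(x_j,t_j)$ reads
$$w_{j+1}=F_j(w_j):=w_j+bs_jm_j(w_j)+be_j(w_j),\tag{2.3}$$
where $e_j(w):=t_j\,(v-u)\big((1-t_j)w,t_j\big)$ is the rescaled velocity error. We draw $w_0\sim\varphi$ and let $q$ be the law of $w_N$.

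When $v=u$, the Jacobian is $\nabla F_j=\mathrm{Id}+bC_j\succeq\mathrm{Id}$. Then $F_j$ is a diffeomorphism of $\mathbb R^d$ with a 1-Lipschitz inverse.

**Implicit Euler Sampler.** Backward Euler for $u$ reads $w_{j+1}=w_j+bs_jm_{j+1}(w_{j+1})$. This equation may have several solutions. It is the first-order condition of the proximal step
$$w_{j+1}\in\operatorname*{argmin}_{x}\Big\{\tfrac12|x-rw_j|^2+bL_{j+1}(x)\Big\},\tag{2.4}$$
and we take any Borel selection of minimizers. We draw $w_0\sim\varphi$ and let $\tilde q$ be the law of $w_N$.

## 3 Likelihood and KL Error Bounds for Euler Flow Matching

We take $v=u$ until Assumption 3.1. The analysis starts from an identity for the potential
$$\Phi_j:=(r^2-1)K_j+\tfrac b2|z_j|^2.$$

**Lemma 3.1 (Monotonicity Formula).** For every $P$, every $w$ and $w'=F_j(w)$,
$$\Phi_{j+1}(w')-\Phi_j(w)=\mathrm{KL}(\nu_j^w\|\nu_{j+1}^{w'})+r^2\,\mathrm{KL}(\nu_{j+1}^{w'}\|\nu_j^w)+\tfrac b2|z_{j+1}(w')-z_j(w)|^2.$$

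Thus $\Phi$ never decreases along a trajectory. Its increments control the log-likelihood lost in one step,
$$\lambda_j(w):=\log\frac{p_{j+1}(F_j(w))\,|\det\nabla F_j(w)|}{p_j(w)}.$$

**Lemma 3.2 (Loss in One Step).** In the setting of Lemma 3.1, $\lambda_j(w)\le\mathrm{KL}(\nu_j^w\|\nu_{j+1}^{w'})$.

*Proof.* Both lemmas are proved in Appendix B.1. ∎

Summing over the steps gives the main result. The cost of starting from $\varphi$ instead of $p_0$ is
$$\eta(P):=\log\mathbb E\exp\Big(\frac{rs_0^2|X|^2}{2b}\Big).$$
For bounded or sub-Gaussian data it tends to zero with $rs_0^2/b$.

**Theorem 3.1 (Pointwise Bound for Explicit Euler).** For every $P$, $r>1$, $N\ge1$ and $y\in\mathbb R^d$,
$$\log\frac{p(y)}{q(y)}\le(r^2-1)K_N(y)+\frac b2|z_N(y)|^2+\eta(P).\tag{3.1}$$
In particular,
$$L_q(y)\le r^2L_p(y)+\eta(P).\tag{3.2}$$
If $w_0$ is drawn from $p_0$, both bounds hold without $\eta(P)$.

**Corollary 3.1 (KL and TV Error).**
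$$\max\{\mathrm{KL}(p\|q),\,\mathrm{TV}(p,q)\}\le(r^2-1)I+\tfrac12bd+\eta(P).$$

*Proof.* See Appendix B.2 for both statements. ∎

The term $(r^2-1)I$ is also the main term in the bound of Reeves and Pfister [2025] for the stochastic sampler on a geometric grid.

**Remark 3.1 (Other Grids).** For an arbitrary grid, let $r_j=s_{j+1}/s_j$, $r=\max_jr_j$ and $V=\sum_j(r_j-r_{j+1})_+$. Then
$$\log(p/q)\le e^{V/2}(r^2-1)L_p+\eta(P).$$
For uniform steps in $t$ on $[t_0,T]$, we have $V\le r-1$. The proof is in Appendix B.2.

A lower bound on $q$ does not prevent the sampler from also producing unlikely points. The implicit sampler has the complementary guarantee.

**Theorem 3.2 (Pointwise Bound for Implicit Euler).** Suppose $\mathbb EX=0$ and $\tilde\eta:=s_0^2\,\mathbb E|X|^2/2<\infty$. For every $r>1$ and $N\ge1$, the law $\tilde q$ has a density satisfying
$$L_{\tilde q}(y)\ge r^{-2}L_p(y)-\tilde\eta\qquad\text{for all }y.\tag{3.3}$$
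Let $\alpha=1-r^{-2}$ and $\Gamma=\log\mathbb E_pe^{L_p/2}$. If $\alpha\le1/4$, then for every Borel set $B$,
$$\mathrm{KL}(\tilde q\|p)\le4\alpha\Gamma+2\tilde\eta,\qquad \tilde q(B)\le p(B)^{1-2\alpha}\,e^{2\alpha\Gamma+\tilde\eta}.\tag{3.4}$$

**Corollary 3.2 (Dimension-Free Number of Steps).** Let $P$ be any distribution on $[-1,1]^d$ and let $\sigma\in(0,1]$. Take $s_0=1/N$ and $s_N=1/\sigma$, with $N\ge\max\{2,\,8\log(N/\sigma)\}$. Then, for an absolute constant $C$,
$$\frac1d\,\mathrm{KL}(p\|q)\le C\,\frac{\log(N/\sigma)\log(3/\sigma)}{N}.$$
If $\mathbb EX=0$, the same bound holds for $\frac1d\mathrm{KL}(\tilde q\|p)$.

*Proof.* See Appendix B.3 for both statements. ∎

In this setting $\Gamma\le d\log(3/\sigma)$. By (3.4), an event of probability at most $e^{-cd}$ under the target has probability at most $e^{-cd/2}$ under the implicit sampler, once $N$ exceeds a threshold depending only on $c$ and $\sigma$.

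We now allow a learned field in the explicit sampler.

**Assumption 3.1 (Learned Field).** Each $v(\cdot,t_j)$ is locally Lipschitz, and each $F_j$ maps $\mathbb R^d$ onto $\mathbb R^d$.

By Brouwer's theorem, $F_j$ is onto whenever the learned denoiser $x+(1-t_j)v(x,t_j)$ is continuous and bounded. Clipped ReLU denoisers therefore qualify. The steps need not be injective.

We measure the velocity error by
$$\rho_j:=\operatorname{div}e_j-z_j\cdot e_j+\tfrac12|e_j|^2+b\|\nabla e_j\|_F^2,\qquad \mathcal E:=\frac1N\sum_{j<N}\Big(\log\mathbb E_{p_j}e^{4\ell\rho_j}\Big)_+,$$
and the complexity of the data by $k:=\max_{j<N}\log\mathbb E_{p_j}e^{U_j/8}$. All these expectations are under the training marginals $p_j$.

**Theorem 3.3 (KL Error with a Learned Velocity).** Suppose Assumption 3.1 holds and $b(1+\ell)\le1/16$. Then for every $P$,
$$\mathrm{KL}(p\|q)\le4bI+16b(1+\ell)k+\mathcal E+\log\mathbb E\,e^{s_0^2|X|^2}.$$

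*Proof.* See Appendix B.4. ∎

**Lemma 3.3 (Size of the Terms).**

1. For every $P$, $k\le d/6$.
2. If $M$ balls of radius $1/s_N$ cover the support of $P$, then $I\le\log M+1/2$ and $k\le\log M+2$.
3. Suppose $\ell\ge1$, $b\le1/2$, and the $e_j$ are locally Lipschitz with $|e_j|^2+\|\nabla e_j\|_F^2\le\epsilon^2$ almost everywhere. Then $\mathcal E\le8\ell\sqrt d\,\epsilon+10\ell^2\epsilon^2$. If each $e_j$ is also $(8\ell)^{-1}$-Lipschitz, then $\mathcal E\le18\ell^2\epsilon^2$.

*Proof.* See Appendix B.5. ∎

For $v=u$ and $|X|\le R$, Theorem 3.3 therefore gives a bound free of the ambient dimension:
$$\mathrm{KL}(p\|q)\le\frac{20\,\ell(1+\ell)}{N}(\log M+2)+s_0^2R^2.\tag{3.5}$$

## 4 Convergence Rates from the Flow Matching Loss

Theorem 3.3 involves derivatives of the velocity error. Some condition beyond $L_2$ accuracy is necessary for unrestricted fields [Li et al., 2024]. In this section we restrict the model so that the $L_2$ loss suffices.

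**Definition 4.1 (Posterior-Mean Field).** For a distribution $Q$, let $u^Q$ and $p^Q$ be the velocity and the target of Section 2 with $Q$ in place of $P$.

For $Q=\sum_i\pi_i\delta_{a_i}$, the denoiser of $u^Q$ is
$$\sum_i\operatorname{softmax}_i\big(s\,w\cdot a_i-\tfrac12s^2|a_i|^2+\log\pi_i\big)\,a_i.$$
This is one attention head with tied keys and values.

We use the likelihood-weighted flow matching loss
$$\mathcal L(Q):=\int_0^T\frac t{1-t}\,\mathbb E\big|u(X_t,t)-u^Q(X_t,t)\big|^2\,dt.$$
It is at most $s_N$ times the unweighted loss.

**Lemma 4.1 (Mismatched Estimation; Verdú [2010]).** If $P$ and $Q$ have finite second moments, then $\mathcal L(Q)=\mathrm{KL}(p\|p^Q)$.

Verdú's formula states that the derivative of this divergence in $s^2$ is half the mean squared difference between the two posterior means. The substitution $s=t/(1-t)$ gives the form above.

KL divergence has no triangle inequality, so separate KL bounds for training and sampling cannot in general be added. A pointwise bound can be integrated against any distribution, which lets us combine them.

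**Theorem 4.1 (The Loss Controls the Euler Sampler).** Let $\mathbb E|X|^2<\infty$ and $\eta(Q)<\infty$. The explicit sampler with $v=u^Q$ satisfies
$$\mathrm{KL}(p\|q)\le r^2\mathcal L(Q)+(r^2-1)(I+d/2)+\eta(Q).$$

*Proof.* Theorem 3.1 applied to $Q$ gives $L_q\le r^2L_{p^Q}+\eta(Q)$. By Lemma 4.1, $\mathbb E_pL_{p^Q}=\mathbb E_pL_p+\mathcal L(Q)$. Now use $\mathrm{KL}(p\|q)=\mathbb E_p[L_q-L_p]$ and (2.2). ∎

As an application, classical density estimation rates pass to the Euler sampler. The conditional flow matching loss of a data point $x$ is
$$\mathcal L_x(Q):=\int_0^T\frac t{1-t}\,\mathbb E\big|u^Q(tx+(1-t)Z,t)-(x-Z)\big|^2\,dt.$$
Given independent samples $x_1,\dots,x_n$ from $P$ and a finite dictionary $\mathcal Q$, define the progressive mixture
$$\widehat Q=\frac1{n+1}\sum_{i=0}^nQ_i,\qquad Q_i=\sum_{Q\in\mathcal Q}\omega_i(Q)\,Q,\qquad \omega_i(Q)\propto\exp\Big(-\sum_{a\le i}\mathcal L_{x_a}(Q)\Big).$$

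**Corollary 4.1 (Statistical Rates).** If $\mathbb E|X|^2<\infty$, the explicit sampler with $v=u^{\widehat Q}$ satisfies
$$\mathbb E\,\mathrm{KL}(p\|q)\le r^2\Big(\min_{Q\in\mathcal Q}\mathcal L(Q)+\frac{\log|\mathcal Q|}{n+1}\Big)+(r^2-1)\Big(I+\frac d2\Big)+\max_{Q\in\mathcal Q}\eta(Q).$$
In particular, fix $\beta>0$ and consider the densities $f(x)e^{-c_2|x|^2/2}$, where $f$ lies in a fixed $\beta$-Hölder ball on $\mathbb R^d$ and $0<c_0\le f\le c_1$. There are a dictionary and a grid with $N=\lceil n\log^2n\rceil$ such that, uniformly over this class,
$$\mathbb E\,\mathrm{TV}\big(P,\ \mathrm{Law}(w_N/s_N)\big)=O\big(n^{-\beta/(2\beta+d)}\big).$$

*Proof.* See Appendix B.6. ∎

This is the class studied by Su et al. [2025], and the rate is the minimax rate for every $\beta$ [Yang and Barron, 1999]. The estimator is classical and is not computationally efficient. The new ingredient is that deterministic Euler sampling preserves its KL guarantee.

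## 5 A Closed-Form Study

We test Theorem 3.1 on $P=N(0,1)$. Here $U_j=s_j^2/(1+s_j^2)$ and $F_j(w)=(1+bU_j)w$. So $q$ is a centered Gaussian with variance $\prod_j(1+bU_j)^2$. Since
$$\frac{1+s_{j+1}^2}{1+s_j^2}=(1+bU_j)^2+b^2U_j(1-U_j),$$
we obtain
$$\lim_{|y|\to\infty}\frac{L_q(y)}{L_p(y)}=(1+s_0^2)\prod_{j<N}\Big(1+\frac{b^2U_j(1-U_j)}{(1+bU_j)^2}\Big).$$
Let $b\to0$ with $s_0^2=o(b)$ and $s_N\to\infty$. Then $b\sum_jU_j(1-U_j)\to\int_0^\infty s(1+s^2)^{-2}ds=1/2$, and the limit above equals $1+b/2+o(b)$. Hence the factor $r^2=1+2b+b^2$ in (3.2) cannot be replaced by $1+o(b)$.

## 6 Discussion and Conclusion

Deterministic Euler sampling increases the code length of each point by a factor of at most $r^2$, apart from initialization. Its KL error per coordinate is therefore governed by the step size, for arbitrary bounded data and in any dimension.

A first-order method might be expected to have KL error of order $1/N^2$. This fails uniformly over data distributions, even with the true velocity.

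**Proposition 6.1 (The Rate $1/N$ Is Sharp).** There are absolute constants $b_0,c,C>0$ with the following property. Fix any geometric grid with $b\le b_0$ and $r^N\ge4$. For arbitrarily large $M$, there is a distribution on $M$ points, in a dimension depending on $M$, such that the explicit sampler with $v=u$ satisfies
$$\mathrm{KL}(p\|q)\ge c\,\frac{\ell\log M}{N}.$$
The points lie in a centered ball of radius $R$, where $s_0^2R^2\le Cr^{-2N}\log M$.

*Proof.* See Appendix B.7. ∎

When $r^{-2N}\le b$, this matches (3.5) up to a constant multiple of $1+\ell$.

The results have three limitations. We do not bound the reverse KL error of the explicit sampler. The implicit sampler requires solving the nonconvex problem (2.4), and we do not bound the cost of doing so. For general learned fields, Theorem 3.3 requires exponential moments of an error that includes first derivatives.

---

# Appendix

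## A Related Work

**KL Bounds for Deterministic Flows.** Albergo et al. [2023] give an evolution identity for the KL divergence between two continuity flows. Su et al. [2025] combine it with Grönwall's inequality to bound the terminal KL error of the exact ODE. Their result uses the $L_2$ loss and strong regularity of the data and both fields, so its hypotheses and those of Theorem 3.3 are not comparable. Chen, Daras and Dimakis [2023] analyze DDIM-type discretizations under smoothness assumptions, with a number of steps polynomial in $d$. To our knowledge, no earlier bound for these deterministic samplers is pointwise, or gives small KL error per coordinate for general data when $N\ll d$.

**TV Bounds for Deterministic Samplers.** Li et al. [2024] prove the rate $\widetilde O(d/N)$. Liang et al. [2025] replace $d$ by an intrinsic dimension, and Roy et al. [2026] obtain related results for rectified flow. Huang et al. [2024] treat Runge–Kutta solvers with smooth learned scores. Cai and Li [2025] prove near-minimax TV rates for $\beta\le2$. Our bound (3.5) is a KL counterpart of the intrinsic-dimension TV rate, and it remains informative when $N$ is below the intrinsic dimension.

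**Stochastic Samplers.** Benton et al. [2024] prove KL bounds nearly linear in $d$. Reeves and Pfister [2025] and Aghapour and Bayraktar [2026] express the error through mutual information. The stochastic KL analyses telescope the mean squared error in expectation, and Lemma 3.1 plays the corresponding role along a single deterministic trajectory. Aghapour et al. [2026] use the Rényi entropy of order $1/2$, which also appears in our proof of Lemma 3.3. Chen et al. [2023] and Jain and Zhang [2025] alternate ODE steps with noise.

**Implicit Samplers.** Fang et al. [2025] propose proximal discretizations of diffusion models and learn the proximal maps. They prove forward KL bounds for stochastic versions under smoothness assumptions. Step (2.4) is a deterministic scheme of this type.

**Borrowed Techniques.** The change of measure in Appendix B.4 follows the relative entropy method of Yau [1991]. The last estimate in Appendix B.5 adapts a change-of-variables argument from Gaussian analysis [Üstünel and Zakai, 2000]. The aggregation argument in Appendix B.6 is standard [Yang and Barron, 1999; Juditsky et al., 2008].

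## B Proofs

### B.1 Proof of Lemmas 3.1 and 3.2

We first record identities used in several proofs. Fix $j$ and two points $w,w'$, and write $s=s_j$. Unprimed quantities are evaluated at $(j,w)$ and primed ones at $(j+1,w')$. Let $E$ and $E'$ be expectations over $X\sim\nu$ and $X\sim\nu'$. The log-densities of these posteriors with respect to $P$ are
$$f=L-\tfrac12|w-sX|^2,\qquad g=L'-\tfrac12|w'-rsX|^2.$$
Set $D=\mathrm{KL}(\nu\|\nu')=E(f-g)$ and $D'=\mathrm{KL}(\nu'\|\nu)=E'(g-f)$. Then
$$Ef=K,\qquad Eg=K-D,\qquad E'g=K',\qquad E'f=K'-D'.$$
Hence, for every real $a$,
$$(E'-E)(af-g)=(a-1)(K'-K)-aD'-D.\tag{B.1}$$

Now let $w'=F_j(w)$, allowing an error $e=e_j(w)$. Put $Y=s(X-m)$ and $\delta=E'Y$. Then $EY=0$ and $E|Y|^2=U$. By (2.3),
$$w-sX=z-Y,\qquad w'-rsX=z+be-rY.\tag{B.2}$$
Substituting into $D=E(f-g)$ gives
$$D=L-L'+b\,z\cdot e+\tfrac{b^2}2|e|^2+\big(b+\tfrac{b^2}2\big)U.\tag{B.3}$$

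*Proof of Lemma 3.1.* Take $e=0$. By (B.2), the quadratic terms in $r^2f-g$ cancel:
$$r^2f-g=\text{const}+rb\,z\cdot Y.$$
Also $z'=E'(w'-rsX)=z-r\delta$. So (B.1) with $a=r^2$ becomes
$$D+r^2D'=(r^2-1)(K'-K)+b\,z\cdot(z'-z).$$
The lemma follows from $2z\cdot(z'-z)=|z'|^2-|z|^2-|z'-z|^2$. ∎

*Proof of Lemma 3.2.* We have $\log\det(\mathrm{Id}+bC)\le bU$. By (B.3) with $e=0$,
$$\lambda_j(w)=L-L'+\log\det(\mathrm{Id}+bC)\le D-\tfrac{b^2}2U\le D.\qquad∎$$

### B.2 Proof of Theorem 3.1, Corollary 3.1 and Remark 3.1

Let $w_0,\dots,w_N=y$ be the unique trajectory ending at $y$. The change-of-variables formula gives
$$\log\frac{p(y)}{q(y)}=\sum_{j<N}\lambda_j(w_j)+\log\frac{p_0(w_0)}{\varphi(w_0)}.$$
By Lemmas 3.1 and 3.2, the sum is at most $\Phi_N(y)-\Phi_0(w_0)$, and hence at most $\Phi_N(y)-\frac b2|z_0|^2$. If the sampler starts from $p_0$, the last logarithm is absent.

Otherwise, $w_0=z_0+s_0m_0$ gives $|w_0|^2\le r|z_0|^2+(r/b)s_0^2|m_0|^2$. With (2.1), this yields
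$$\log\frac{p_0(w_0)}{\varphi(w_0)}-\frac b2|z_0|^2\le\frac{|w_0|^2}2-\frac r2|z_0|^2-K_0\le\frac{rs_0^2}{2b}\,\mathbb E_{\nu_0^{w_0}}|X|^2-\mathrm{KL}(\nu_0^{w_0}\|P).$$
The right side is at most $\eta(P)$ by the Gibbs variational inequality. This proves (3.1). Since $b\le r^2-1$, (2.1) gives $\Phi_N\le(r^2-1)L_p$, which proves (3.2).

For Corollary 3.1, note that the right side of (3.1) is nonnegative. It therefore bounds both $\log(p/q)$ and $(1-q/p)_+$. Integrate against $p$ and use (2.2).

For Remark 3.1, define along the trajectory
$$\Psi_j^-=(1+r_j)K_j+\tfrac12|z_j|^2,\qquad \Psi_j^+=(1+r_j)K_{j+1}+\tfrac12|z_{j+1}|^2.$$
The two lemmas give $\Psi_j^+\ge\Psi_j^-$ and $\lambda_j\le(r_j-1)(\Psi_j^+-\Psi_j^-)$. Set
$$c_0=b,\qquad c_{j+1}=c_j\max\Big\{1,\frac{1+r_j}{1+r_{j+1}}\Big\}.$$
Then $r_j-1\le c_j\le be^{V/2}$ and $c_j\Psi_j^+\le c_{j+1}\Psi_{j+1}^-$. Therefore
$$\sum_j\lambda_j\le c_{N-1}\Psi_{N-1}^+-b\Psi_0^-\le e^{V/2}(r^2-1)L_p(y)-\tfrac b2|z_0|^2.$$
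The initialization is handled as above. For uniform steps of length $h$ in $t$, the sequence $r_j-1=h/(t_j(1-t_j-h))$ first decreases and then increases, so $V\le r-1$. ∎

### B.3 Proof of Theorem 3.2 and Corollary 3.2

Let $w'$ minimize $H(x)=\frac12|x-rw|^2+bL_{j+1}(x)$. The first- and second-order conditions are
$$w'=w+bsm',\qquad \mathrm{Id}-(b/r)C'\succeq0.$$
We use $f,g,D,D'$ from Appendix B.1, but now put $Y=s(X-m')$. Then
$$w-sX=z'-Y,\qquad w'-rsX=z'-rY,\qquad E'Y=0,\qquad EY=s(m-m')=z'-z.$$

**Step 1: Minimality.** Define
$$\bar H(x)=\tfrac12|x-rw|^2+b\big(K+\tfrac12E|x-rsX|^2\big).$$
Then $\bar H(x)-H(x)=b\,\mathrm{KL}(\nu\|\nu_{j+1}^x)\ge0$. The function $\bar H$ is quadratic, with Hessian $r\,\mathrm{Id}$ and minimizer $\bar x=w+bsm$. Hence
$$\bar H(w')-bD=H(w')\le H(\bar x)\le\bar H(\bar x)=\bar H(w')-\tfrac r2|w'-\bar x|^2.$$
Since $|w'-\bar x|=b|z'-z|$, we get $D\ge\frac{rb}2|z'-z|^2$.

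**Step 2: Monotonicity.** Here $r^2f-g=\text{const}+rb\,z'\cdot Y$. So (B.1) gives
$$r^2D'+D=(r^2-1)(K'-K)+\tfrac{rb}2\big(|z'|^2-|z|^2+|z'-z|^2\big).$$
By Step 1, $D$ absorbs the last square. Thus
$$D'\le\tilde\Phi_{j+1}(w')-\tilde\Phi_j(w),\qquad \tilde\Phi_j:=\alpha K_j+\tfrac b{2r}|z_j|^2.$$
Also $D'=E'(g-f)=L'-L-\alpha U'/2$, and $\alpha/2\le b/r$. The second-order condition gives $\log\det(\mathrm{Id}-(b/r)C')\le-(b/r)U'$. Therefore
$$L'-L+\log\det\big(\mathrm{Id}-\tfrac brC'\big)\le D'\le\tilde\Phi_{j+1}(w')-\tilde\Phi_j(w).\tag{B.4}$$

**Step 3: Densities.** We show by induction that the law of $w_j$ has a density bounded by $h_j:=p_j\exp(\tilde\Phi_j+\tilde\eta)$. For $j=0$, Jensen's inequality and $\mathbb EX=0$ give $L_0(w)\le|w|^2/2+\tilde\eta$. So $\varphi\le h_0$.

For the inductive step, let $G(x)=x-bsm_{j+1}(x)$, whose Jacobian is $\mathrm{Id}-(b/r)C_{j+1}$. Let $\Sigma$ be the closed set of points $x$ that solve (2.4) for $w_j=G(x)$. Always $w_{j+1}\in\Sigma$ and $w_j=G(w_{j+1})$. By the area formula and (B.4),
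$$\mathbb P(w_{j+1}\in B)\le\int_{G(B\cap\Sigma)}h_j\le\int_{B\cap\Sigma}h_j(G(x))\,|\det\nabla G(x)|\,dx\le\int_Bh_{j+1}.$$
Finally, $b/r\le\alpha$ and (2.1) give $\tilde\Phi_N\le\alpha L_p$. Hence $\tilde q\le p\,e^{\alpha L_p+\tilde\eta}$, which is (3.3).

**Step 4: Consequences.** Hölder's inequality gives the bound on $\tilde q(B)$.

For the KL bound we use a pointwise form of the entropy inequality. Let $W$ have density $\mu$, let $\pi$ be a positive density, and let $\psi$ satisfy $\mathbb E_\pi e^\psi<\infty$. Applying $x\le e^x-1$ to $x=\psi-\log\mathbb E_\pi e^\psi-\log(\mu/\pi)$ gives
$$\psi(W)\le\log\mathbb E_\pi e^\psi+\log\frac{\mu(W)}{\pi(W)}+\zeta,\qquad \zeta\ge-1,\quad\mathbb E\zeta\le0.\tag{B.5}$$
We may assume $\Gamma<\infty$. Take $\mu=\tilde q$, $\pi=p$ and $\psi=L_p/2$. Together with (3.3), this gives
$$(1-2\alpha)\log(\tilde q/p)\le2\alpha(\Gamma+\zeta)+\tilde\eta.$$
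Taking expectations proves (3.4).

**Proof of Corollary 3.2.** We have $L_p(y)\ge\frac12\operatorname{dist}(y,[-s_N,s_N]^d)^2$. So
$$e^\Gamma=(2\pi)^{-d/2}\int e^{-L_p/2}\le\Big(\frac{2s_N+2\sqrt\pi}{\sqrt{2\pi}}\Big)^d\le(3/\sigma)^d.$$
Jensen's inequality gives $\mathbb E_pL_p\le2\Gamma$. Since $\log r=\log(N/\sigma)/N\le1/8$, we have $\alpha\le1/4$, and both $\alpha$ and $r^2-1$ are $O(\log r)$. Since $b\ge(\log2)/N$ and $s_0=1/N$, both $\eta(P)$ and $\tilde\eta$ are $O(d/N)$. Now apply (3.2) and (3.4). ∎

### B.4 Proof of Theorem 3.3

We may assume that the right side of the bound is finite.

**Step 1: The determinant.** For any real square matrix $A$, apply $\log x\le x-1$ to the squared singular values of $\mathrm{Id}+A$. This gives
$$\log|\det(\mathrm{Id}+A)|\le\operatorname{tr}A+\tfrac12\|A\|_F^2.$$
Take $J=\mathrm{Id}+bC$ and $A=bJ^{-1}\nabla e$. Then $\|A\|_F\le b\|\nabla e\|_F$, and
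$$\operatorname{tr}A\le b\operatorname{div}e+\tfrac12\|\mathrm{Id}-J^{-1}\|_F^2+\tfrac{b^2}2\|\nabla e\|_F^2.$$
For $x\ge0$ we have $\log(1+x)+\frac12\big(\frac x{1+x}\big)^2\le x$. Applying this to the eigenvalues of $bC$ yields
$$\log|\det(\mathrm{Id}+bC+b\nabla e)|\le bU+b\operatorname{div}e+b^2\|\nabla e\|_F^2.\tag{B.6}$$

**Step 2: One step.** Use the notation of (B.2). Choosing $a=r$ in (B.1) cancels the term $z\cdot Y$, because
$$rf-g=\text{const}-rb\,e\cdot Y+\tfrac{rb}2|Y|^2.$$
Since $E'|Y|^2=U'/r^2+|\delta|^2$, we get
$$D+rD'=b(K'-K)+\tfrac b2\big(rU-U'/r\big)+rb\big(e\cdot\delta-\tfrac12|\delta|^2\big).$$
The last term is at most $rb|e|^2/2$. Combine this with (B.3) and (B.6), and use $r-b=1$. Wherever $e_j$ is differentiable,
$$\lambda_j(w)\le b\Big[K'-K+\tfrac12\big(U-U'/r\big)+\rho_j(w)\Big].\tag{B.7}$$

**Step 3: Backward trajectories.** Each $F_j$ is continuous and onto, so it has a Borel right inverse $S_j$. Draw $W_N\sim p$ and set $W_j=S_j(W_{j+1})$. The map $F_j$ is locally Lipschitz and is injective on the range of $S_j$. By the area formula, $W_j$ has a density $\mu_j$, which equals $(\mu_{j+1}\circ F_j)\,|\det\nabla F_j|$ on that range. Hence, almost surely,
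$$G_j:=\log\frac{\mu_j(W_j)}{p_j(W_j)}=\sum_{i=j}^{N-1}\lambda_i(W_i).$$
Summing (B.7) along this trajectory gives
$$G_j\le bK_N+\frac b2U_j+\frac{b^2}2\sum_{j<i<N}U_i+b\sum_{j\le i<N}\rho_i.\tag{B.8}$$

**Step 4: Change of measure.** Apply (B.5) with $\mu=\mu_i$ and $\pi=p_i$, once to $\psi=U_i/8$ and once to $\psi=4\ell\rho_i$. In (B.8), the coefficients of the terms $U_i/8$ sum to at most $4b(1+\ell)\le1/4$. Each term $4\ell\rho_i$ has coefficient $1/(4N)$. Thus
$$G_j\le B_j+\sum_{i=j}^{N-1}\theta_{ji}G_i,\qquad \theta_{ji}\ge0,\quad\sum_i\theta_{ji}\le\tfrac12,$$
where the $\theta_{ji}$ are constants, $B_j$ is integrable, and
$$\mathbb EB_j\le B_*:=bI+4b(1+\ell)k+\mathcal E/4.$$
The negative part of $G_j$ is integrable because $\mathbb Ee^{-G_j}\le1$. Backward induction on $j$ then shows that every $G_j$ is integrable. Also $\mathbb EG_j=\mathrm{KL}(\mu_j\|p_j)\ge0$. Taking expectations and maximizing over $j$ gives $\max_j\mathbb EG_j\le2B_*$.

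**Step 5: Initialization.** The sampler maps $\mu_0$ to $p$ and $\varphi$ to $q$. By data processing and (B.5) with $\psi=\log(p_0/\varphi)$,
$$\mathrm{KL}(p\|q)\le\mathrm{KL}(\mu_0\|\varphi)\le2\,\mathbb EG_0+\log\int\frac{p_0^2}{\varphi}.$$
For an independent copy $X'$ of $X$, the last integral equals $\mathbb Ee^{s_0^2X\cdot X'}$, which is at most $\mathbb Ee^{s_0^2|X|^2}$. Since $2\,\mathbb EG_0\le4B_*$, the theorem follows. ∎

### B.5 Proof of Lemma 3.3

Fix $j$ and let $W=s_jX+Z$.

**Part 1.** We have $U_j(W)\le\mathbb E[|Z|^2\mid W]$. Jensen's inequality gives $k\le\log\mathbb Ee^{|Z|^2/8}=\frac d2\log\frac43\le d/6$.

**Part 2.** Partition the support into at most $M$ Borel cells, with cell $a$ inside a ball of center $c_a$ and radius $1/s_N$. The cell label has entropy at most $\log M$. Given the label, the mutual information is at most $s_N^2\,\mathbb E|X-c_a|^2/2\le1/2$. This bounds $I$.

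Discard cells of zero mass. Let $\pi_a$ be the mass of cell $a$, let $g_a$ be the density of $W$ given that cell, and let $\omega_a=\pi_ag_a/p_j$. Put $d_{aa'}=s_j|c_a-c_{a'}|$. Writing the variance through two independent posterior samples and using Jensen's inequality,
$$e^{U_j/8}\le\sum_{a,a'}\omega_a\omega_{a'}\,e^{(d_{aa'}+2)^2/16}.$$
Let $n$ be a unit vector along $c_a-c_{a'}$ and let $\theta\ge0$. Cauchy–Schwarz gives
$$\int\sqrt{g_ag_{a'}}\le\big(\mathbb E_{g_a}e^{-\theta n\cdot W}\,\mathbb E_{g_{a'}}e^{\theta n\cdot W}\big)^{1/2}\le e^{\theta^2/2-\theta(d_{aa'}-2)/2}.$$
Choose $\theta=(d_{aa'}-2)_+/2$ and use $\omega_a\omega_{a'}\le\sqrt{\omega_a\omega_{a'}}$. Then
$$\mathbb E_{p_j}[\omega_a\omega_{a'}]\le\sqrt{\pi_a\pi_{a'}}\;e^{-(d_{aa'}-2)_+^2/8}.$$
Since $(x+2)^2/16\le(x-2)_+^2/8+2$ for $x\ge0$, we conclude that
$$\mathbb E_{p_j}e^{U_j/8}\le e^2\Big(\sum_a\sqrt{\pi_a}\Big)^2\le e^2M.$$

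**Part 3.** Put $\theta=4\ell$. We have $\rho_j\le\sqrt d\,\epsilon+\epsilon|z_j|+\epsilon^2/2$. Jensen's inequality and Gaussian concentration give
$$\log\mathbb E_{p_j}e^{\theta\epsilon|z_j|}\le\log\mathbb Ee^{\theta\epsilon|Z|}\le\theta\epsilon\sqrt d+\theta^2\epsilon^2/2.$$
This proves the first bound.

Under the Lipschitz condition, $w\mapsto w+\theta e_j(w)$ is a bi-Lipschitz bijection. The series for the logarithm gives $\log\det(\mathrm{Id}+A)\ge\operatorname{tr}A-\|A\|_F^2$ whenever $A$ has operator norm at most $1/2$. Together with $\nabla^2L_j\preceq\mathrm{Id}$, this yields
$$1=\int p_j(w+\theta e_j)\det(\mathrm{Id}+\theta\nabla e_j)\,dw\ge e^{-\theta^2\epsilon^2}\,\mathbb E_{p_j}e^{\theta(\operatorname{div}e_j-z_j\cdot e_j)}.$$
Hence $\log\mathbb E_{p_j}e^{\theta\rho_j}\le\theta^2\epsilon^2+\theta\epsilon^2/2\le18\ell^2\epsilon^2$. ∎

### B.6 Proof of Corollary 4.1

We may assume that $\eta(Q)<\infty$ for all $Q\in\mathcal Q$. Lemma 4.1 with $P=\delta_x$ gives $\mathcal L_x(Q)=\mathrm{KL}(N(s_Nx,\mathrm{Id})\|p^Q)$. Averaging over $x\sim P$ gives $\mathbb E\mathcal L_x(Q)=\mathcal L(Q)+I$.

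The quantity $e^{-\mathcal L_x(Q)}$ is a constant times a geometric mean of $p^Q$, so it is concave in $Q$. Introduce one more independent sample $x_{n+1}$. For $0\le i\le n$,
$$\mathcal L_{x_{i+1}}(Q_i)\le-\log\sum_Q\omega_i(Q)e^{-\mathcal L_{x_{i+1}}(Q)}.$$
The right sides telescope. For any fixed $Q\in\mathcal Q$, their sum is at most $\log|\mathcal Q|+\sum_{i=1}^{n+1}\mathcal L_{x_i}(Q)$. Take expectations and use the convexity of $\mathcal L(Q)=\mathrm{KL}(p\|p^Q)$ in $Q$:
$$\mathbb E\mathcal L(\widehat Q)\le\min_{Q\in\mathcal Q}\mathcal L(Q)+\frac{\log|\mathcal Q|}{n+1}.$$
Since $\eta(\widehat Q)\le\max_Q\eta(Q)$, Theorem 4.1 gives the first claim.

Now let $P$ and $Q$ belong to the Hölder class, with factors $f$ and $g$. Then
$$\mathcal L(Q)\le\mathrm{KL}(P\|Q)\le c_0^{-1}\int(f-g)^2e^{-c_2|x|^2/2}\,dx.$$
A $\beta$-Hölder ball on $\mathbb R^d$ has metric entropy $O(\delta^{-d/\beta})$ in $L_2$ of a Gaussian measure [van der Vaart and Wellner, 1996, Corollary 2.7.4]. Let $\mathcal Q$ be such a net inside the class, with $\delta=n^{-\beta/(2\beta+d)}$.

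The densities in the class have $L_1$ modulus of continuity $O(|h|^\gamma)$ with $\gamma=\min(\beta,1)/2$. Take $s_N=n^{1/\gamma}$ and $s_0=1/N$. Early stopping then costs $O(1/n)$ in TV. Moreover $b\asymp(\log n)/N$ and $I=O(\log n)$, while the Gaussian tails give $\eta(Q)=O(1/N)$. So $\mathbb E\,\mathrm{KL}(p\|q)=O(\delta^2)$, and Pinsker's inequality finishes the proof. ∎

### B.7 Proof of Proposition 6.1

Let $A=1000$ and $S=\sqrt{A/b}$. Rescaling the data and the grid in opposite directions changes neither $p$, $q$ nor $s_0R$. So we may assume $s_N=2S$, and then $s_0\le S/2$. In Steps 1 and 2, $o(1)$ refers to $b\to0$ and is uniform over the grid.

**Step 1: A rare atom in one dimension.** Let $X\in\{0,1\}$ with $\mathbb P(X=1)=\kappa$, where $\kappa/(1-\kappa)=e^{-S^2/2}$. The posterior log-odds are
$$\xi_j(w)=s_jw-\tfrac12s_j^2-\tfrac12S^2=s_j(w-S)-\tfrac12(s_j-S)^2.$$
With $h_j=bs_j$, we have
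$$m_j=(1+e^{-\xi_j})^{-1},\qquad F_j(w)=w+h_jm_j(w),\qquad F_j'=1+bs_j^2m_j(1-m_j).$$
Let $\mathcal J=\{j:S-2\le s_j\le S-1\}$. For $j\in\mathcal J$ we have $bs_j^2=A+o(1)$, and $\sum_{j\in\mathcal J}h_j=1+o(1)$.

Consider a trajectory with $m_j\in[\frac1{20},\frac12]$ for some $j\in\mathcal J$. Then $w_j=S+O(1/S)$. Writing $a_i=w_i-s_i$, the updates are
$$a_{i+1}=a_i-h_i(1-m_i),\qquad \xi_{i+1}-\xi_i=h_i\big(a_i-\tfrac12h_i+s_{i+1}m_i\big).$$
We claim that for $j<i\le N$,
$$\xi_i\ge(i-j)A/25,\qquad a_i\in[1-o(1),\,2+o(1)].$$
The first step gives $\xi_{j+1}\ge-\log19+A/20-o(1)\ge A/25$. While the claim holds, the total decrease of $a_i$ is at most $(2A/S)\sum_{n\ge0}e^{-nA/25}=o(1)$. Each later increment of $\xi_i$ is then at least $bs_i^2/2\ge A/25$. This proves the claim by induction.

It follows that $m_i>1/2$ for all $i>j$. Since $bs_i^2\le4A$, it also follows that
$$1\le\prod_{j<i<N}F_i'(w_i)\le1.01.\tag{B.9}$$

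**Step 2: The output density oscillates.** For $j\in\mathcal J$, let $B_j^-$ and $B_j^+$ be the intervals of outputs whose trajectories have $m_j\in[\frac1{20},\frac1{10}]$ and $m_j\in[\frac25,\frac12]$, respectively. By Step 1, all these intervals are disjoint. Each has length at least $h_j/20$.

The set $B_j^-\cup B_j^+$ has diameter $o(1)$ and lies in $[s_N,s_N+3]$. On it, $p(y)=(1+o(1))\,\kappa\,\varphi(y-s_N)$. So $p$ is of order $\kappa$ there and is constant up to a factor $1+o(1)$.

We next show that the sampler's density at time $j$ is nonincreasing on $\{w:m_j(w)\in[\frac1{20},\frac12]\}$. The point where $m_i=1/2$ is $(s_i+S^2/s_i)/2$, which decreases in $s_i$ for $s_i\le S$. Trajectories increase with time. Hence $m_i\le1/2$ at all earlier steps, and each $F_i'$ is nondecreasing on the relevant range. Also $w_0\ge w_j-s_j>0$, where $\varphi$ is decreasing. So the density $\varphi(w_0)/\prod_{i<j}F_i'(w_i)$ is nonincreasing in $w_j$.

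At step $j$, the derivative $F_j'$ is at most $91$ for $B_j^-$ and at least $241-o(1)$ for $B_j^+$. With (B.9), this gives
$$\inf_{B_j^-}\frac qp\ \ge\ 2\sup_{B_j^+}\frac qp$$
for small $b$. So either $q/p\le2/3$ throughout $B_j^+$, or $q/p\ge4/3$ throughout $B_j^-$. Therefore, for absolute constants $c',c''>0$,
$$\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2\ge c'\kappa\sum_{j\in\mathcal J}h_j\ge c''\kappa.\tag{B.10}$$

**Step 3: Many coordinates.** Fix the grid. Let $P_d$ be the law of $d$ independent copies of this variable, conditioned on having at most $3\kappa d$ ones. Write $p^{(d)}$, $q^{(d)}$ and $F_j^{(d)}$ for its target, output law and Euler steps. We let $d\to\infty$.

First run the one-dimensional sampler backward from $W_N=s_NX+Z$. Then $W_j\le W_N$ and $m_j$ is increasing, so
$$\mathbb E\,m_j(W_j)\le\kappa+(1-\kappa)\,\mathbb Ee^{\xi_j(Z)}=2\kappa.$$
Take $d$ independent backward trajectories and collect them in vectors $\mathbf W_j$. With probability tending to one, their posterior means sum to at most $2.5\kappa d$ for every $j$. On this event, Chebyshev's inequality shows that the product posterior gives probability $O(1/d)$ to having more than $3\kappa d$ ones.

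The posterior of $P_d$ is the product posterior conditioned on having at most $3\kappa d$ ones. So the two posterior means differ by $O(d^{-1/2})$ in Euclidean norm, and
$$|F_j^{(d)}(\mathbf W_j)-\mathbf W_{j+1}|\to0\quad\text{in probability}.$$

Couple $\mathbf W_N'\sim p^{(d)}$ so that $\mathbf W_N'=\mathbf W_N$ with probability tending to one. Run it backward through the maps $F_j^{(d)}$. Their inverses are 1-Lipschitz and $N$ is fixed, so $|\mathbf W_0'-\mathbf W_0|\to0$ in probability.

Invertibility, superadditivity of KL against a product measure, and exchangeability give
$$\mathrm{KL}(p^{(d)}\|q^{(d)})=\mathrm{KL}\big(\mathrm{Law}(\mathbf W_0')\,\|\,\varphi\big)\ge d\;\mathrm{KL}\big(\mathrm{Law}(\mathbf W_0'[1])\,\|\,N(0,1)\big),$$
where $[1]$ denotes the first coordinate. By weak lower semicontinuity and (B.10), the right side is at least $c''\kappa d/2$ for large $d$.

The support of $P_d$ has size $M$ with
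$$\log M\asymp\kappa d\log(1/\kappa)\asymp\kappa dS^2\asymp\kappa d/b.$$
Hence $\mathrm{KL}(p^{(d)}\|q^{(d)})\ge c\,b\log M=c\,\ell\log M/N$. Finally, we may take $R^2=3\kappa d$, and $s_0=2Sr^{-N}$ gives $s_0^2R^2\le Cr^{-2N}\log M$. ∎
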